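\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{Risk-Sensitive Control of a Finite-Buffer Queue:\\
A Short Proof of Threshold Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the discrete-time packet scheduling problem of Singh, Guo and
Modiano. A client with a buffer of size $B$ pays $C$ for each transmission
attempt, which succeeds with probability $p\in(0,1)$. It earns $R$ per
delivery and pays $L$ per lost packet. Their main theorem states that a
threshold policy minimizes the long-run risk-sensitive cost, for every risk
parameter $\gamma>0$.

We give a short, self-contained proof that uses one scalar recursion and the
intermediate value theorem. The proof also identifies the threshold. Let
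$C^\star=-\gamma^{-1}\log(1-p+pe^{-\gamma(R+2L)})$. If $C\le C^\star$, it is
optimal to transmit whenever the queue is non-empty. If $C\ge C^\star$, it is
optimal never to transmit. Intermediate thresholds are optimal only when
$C=C^\star$. The two remaining theorems of their paper, on how the threshold
depends on $C$, follow in explicit form.
\end{abstract}

\section{Introduction}
In this work we revisit the risk-sensitive control of a single queue that is
served over an unreliable wireless channel. If $c(t)$ is the cost in slot $t$,
a risk-sensitive controller minimizes the growth rate in $T$ of
\begin{align*}
\mathbb{E}\,e^{\gamma\sum_{t=1}^{T}c(t)},\qquad \gamma>0.
\end{align*}
Rare but expensive sample paths thus weigh more than they do under the mean
cost. Singh, Guo and Modiano~\cite{sgm} proposed this criterion for a
finite-buffer queue as a defense against denial-of-service attacks. Their main
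result~\cite[Theorem~1]{sgm} is that a threshold policy is optimal in their
discrete-time model.

The argument in~\cite{sgm} is an induction along the relative value iteration
(RVI) algorithm. It expands the cost differential between idling and
transmitting over two successive iterations, and examines its monotonicity
separately below, near and above the threshold, and at both ends of the buffer.
The solvability of the optimality equation and the convergence of RVI are
quoted from the literature.

We solve the optimality equation directly. In terms of the ratios
$V(n+1)/V(n)$ of the value function, it is a first-order recursion in which the
same action is best at every non-empty queue length. The intermediate value
theorem takes care of the boundary condition at the full buffer. No value
iteration, monotonicity of the differential, or existence theorem for the
optimality equation is needed.

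Section~\ref{sec:pw} credits earlier work, and Section~\ref{sec:model} states
the model. Section~\ref{sec:struc} proves the main theorem, and then the
monotonicity of the threshold in the transmission cost.
Section~\ref{sec:opt} lists the costs for which each threshold is optimal, and
Section~\ref{sec:con} concludes. The complete proof of the main theorem
consists of Lemma~\ref{lem:ver} and the proof of Theorem~\ref{th1}.

\section{Past Works}\label{sec:pw}
Risk-sensitive Markov decision processes were studied by Howard and
Matheson~\cite{hm}; see~\cite{bb} for a survey. Conditions for structured
optimal policies under total and discounted exponential costs are given
in~\cite{ag}. Our two lemmas are standard, and are proved here for
completeness. Lemma~\ref{lem:ver} is the usual verification argument of this
theory. Lemma~\ref{lem:strict}, which the main theorem does not need, is a
positivity argument from the theory of non-negative matrices~\cite{seneta}.

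The idea of treating the optimal average cost as a parameter, and then solving
the optimality equation state by state, comes from risk-neutral control.
Wijngaard and Stidham~\cite{ws} develop it for skip-free processes (see
also~\cite{collins}), and George and Harrison~\cite{gh} use it for service rate
control. The closest risk-neutral model is that of Ata~\cite{ata}, who finds
explicit optimal transmission rates for a finite-buffer wireless link with a
constraint on the drop rate. Wang and Pang~\cite{wp} have recently used forward
recursions to evaluate threshold rules in a risk-sensitive stopping problem.

Our recursion is a multiplicative version of the one in~\cite{gh}. What we add
is the observation that, in the model of~\cite{sgm}, it never changes branch.
We are not aware of an earlier alternative proof of the theorem
of~\cite{sgm}, or of an earlier closed form for the optimal threshold.

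\section{Single Client Scheduling Problem}\label{sec:model}
We use the discrete-time model for which the theorems of~\cite{sgm} are stated.
For integers $m\le n$, write $[m,n]=\{m,\ldots,n\}$.

\emph{Discrete-Time Model.}
Fix an integer $B\ge1$, a probability $p\in(0,1)$, and $C,R,L,\gamma>0$.
(In~\cite{sgm}, $p=\mu/(\lambda+\mu)$, where $\lambda$ and $\mu$ are the
arrival and service rates.) In slot $t=1,2,\ldots$ the client sees the queue
length $Q(t)\in[0,B]$. It either idles, $U(t)=0$, or pays $C$ and attempts a
transmission, $U(t)=1$. If $U(t)=1$ and $Q(t)>0$, then with probability $p$,
independently of the past, a packet is delivered: the queue decreases by one
and the client earns $R$. In every other case a packet arrives. It joins the
queue if $Q(t)<B$, and is lost at a cost $L$ if $Q(t)=B$.

Let $c(t)$ be the payments minus the earnings in slot $t$. A policy $\pi$ may
be history dependent and randomized. Its cost is
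\begin{align}\label{cost}
\Lambda(\pi)=\limsup_{T\to\infty}\frac{1}{\gamma T}
\log\mathbb{E}\,e^{\gamma\sum_{t=1}^{T}c(t)},
\end{align}
and it is \emph{optimal} if it minimizes~\eqref{cost} over all policies. The
initial state $Q(1)$ is fixed but arbitrary.

\emph{Optimality Equation.}
Put
\begin{align*}
a=pe^{\gamma(C-R)},\qquad b=(1-p)e^{\gamma C},\qquad \ell=e^{\gamma L}.
\end{align*}
For a function $V$ on $[0,B]$, let $J_V(n,u)$ be the expectation of
$e^{\gamma c(t)}V(Q(t+1))$ given $Q(t)=n$ and $U(t)=u$. With the convention
\begin{align}\label{conv}
V(B+1)=\ell\,V(B),
\end{align}
which accounts for packet loss, we have
\begin{equation}\label{J}
\begin{aligned}
J_V(n,0)&=V(n+1), && n\in[0,B],\\
J_V(n,1)&=aV(n-1)+bV(n+1), && n\in[1,B],\\
J_V(0,1)&=e^{\gamma C}V(1).
\end{aligned}
\end{equation}
These agree with equations (5)--(6) of~\cite{sgm}. The optimality equation is
\begin{align}\label{fp}
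\alpha V(n)=\min_{u\in\{0,1\}}J_V(n,u),\qquad n\in[0,B].
\end{align}

\begin{lemma}\label{lem:ver}
Let $\alpha>0$ and $V:[0,B]\to(0,\infty)$. If, under a policy $\pi$,
\begin{align}\label{sub}
J_V(Q(t),U(t))\ge\alpha V(Q(t))\quad\text{for all }t,
\end{align}
then $\Lambda(\pi)\ge\gamma^{-1}\log\alpha$. If~\eqref{sub} always holds with
equality, then $\Lambda(\pi)=\gamma^{-1}\log\alpha$. In particular, if
$(\alpha,V)$ solves~\eqref{fp}, a policy that always takes a minimizing action
is optimal.
\end{lemma}
\begin{proof}
Let $x_T=\mathbb{E}\big[e^{\gamma\sum_{t=1}^{T}c(t)}V(Q(T+1))\big]$.
Conditioning on the history up to and including $U(T)$, and using~\eqref{sub},
gives $x_T\ge\alpha x_{T-1}$. Hence $x_T\ge\alpha^TV(Q(1))$, with equality
if~\eqref{sub} is always an equality. Since $V$ lies between two positive
constants, removing the factor $V(Q(T+1))$ from $x_T$ does not change its
exponential growth rate.
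\end{proof}

\section{Structure of the Optimal Policy}\label{sec:struc}
We first show that a threshold policy is optimal, and then determine how the
threshold depends on $C$.

\begin{definition}
For $\tau\in[0,B+1]$, the threshold policy $\pi_\tau$ sets $U(t)=1$ exactly
when $Q(t)\ge\tau$.
\end{definition}

Thus $\pi_1$ transmits whenever there is a packet to send, and $\pi_{B+1}$
never transmits.

\begin{theorem}[Optimality of a Threshold Policy]\label{th1}
For all $B\ge1$, $p\in(0,1)$ and $C,R,L,\gamma>0$, a threshold policy minimizes
the cost~\eqref{cost} over all policies, from every initial state. It can be
taken to be $\pi_1$ or $\pi_{B+1}$.
\end{theorem}
\begin{proof}
For $\alpha>0$, define $r_0=\alpha$ and
\begin{align}\label{rec}
r_n=\max\Big\{\alpha,\ \frac{\alpha-a/r_{n-1}}{b}\Big\},\qquad n\in[1,B].
\end{align}
With $s_n=a/r_{n-1}+br_n$, this says exactly that
\begin{align}\label{min}
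\min\{r_n,s_n\}=\alpha,\qquad n\in[1,B].
\end{align}
There are two cases.
\begin{enumerate}
\item[(i)] $a/\alpha+b\alpha\ge\alpha$. Then $r_{n-1}=\alpha$ implies
$r_n=\alpha$. So $r_n=\alpha$ for all $n\in[0,B]$.
\item[(ii)] $a/\alpha+b\alpha<\alpha$. Since $r_{n-1}\ge\alpha$, the second
entry in~\eqref{rec} is at least $(\alpha-a/\alpha)/b>\alpha$. So
$r_n>\alpha=s_n$ for all $n\in[1,B]$.
\end{enumerate}

The number $r_B$ depends continuously on $\alpha$. For small $\alpha$, case~(i)
holds and $r_B=\alpha<\ell$. For $\alpha=\ell$ we have $r_B\ge\ell$. Hence we
can fix an $\alpha\in(0,\ell]$ for which $r_B=\ell$.

Set $V(0)=1$ and $V(n+1)=r_nV(n)$ for $n\in[0,B]$. Then $V$ is positive and
obeys~\eqref{conv}. By~\eqref{J}, the ratios $J_V(n,0)/V(n)$ and
$J_V(n,1)/V(n)$ equal $\alpha$ and $e^{\gamma C}\alpha$ when $n=0$, and equal
$r_n$ and $s_n$ when $n\in[1,B]$. By~\eqref{min}, $(\alpha,V)$
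solves~\eqref{fp}. The minimum is attained in every state by $\pi_{B+1}$ in
case~(i), and by $\pi_1$ in case~(ii). By Lemma~\ref{lem:ver}, that policy is
optimal.
\end{proof}

Next we show that the threshold is non-decreasing in $C$, which
is~\cite[Theorem~2]{sgm}. So that the statement does not depend on how ties are
broken, we find all the optimal thresholds. The following lemma rules out the
others.

\begin{lemma}\label{lem:strict}
Let $(\alpha,V)$ be a positive solution of~\eqref{fp}. Suppose that the action
of $\pi_\tau$ fails to attain the minimum in~\eqref{fp} at some state
$m\ge\tau-1$. Then $\pi_\tau$ is not optimal.
\end{lemma}
\begin{proof}
Define a non-negative matrix $M$, indexed by $[0,B]$, through
$(MW)(n)=J_W(n,\pi_\tau(n))$. Its positive entries correspond to the possible
transitions under $\pi_\tau$. From any state $n$, the queue can climb to $B$ in
$B-n$ steps, stay there for $n+m$ steps, and descend to $m$ in $B-m$ steps.
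Hence column $m$ of $M^{2B}$ is positive.

The vector $MV-\alpha V$ is non-negative, and is positive at $m$. For the
positive vector $W=M^{2B}V$, it follows that
\begin{align*}
MW-\alpha W=M^{2B}(MV-\alpha V)
\end{align*}
is positive in every coordinate. Thus $MW\ge\alpha'W$ for some
$\alpha'>\alpha$. By Lemma~\ref{lem:ver},
$\Lambda(\pi_\tau)\ge\gamma^{-1}\log\alpha'$, whereas the optimal cost is
$\gamma^{-1}\log\alpha$.
\end{proof}

\begin{theorem}\label{th2}
In the setting of Theorem~\ref{th1}, let
\begin{align}\label{cstar}
C^\star=-\frac1\gamma\log\big(1-p+pe^{-\gamma(R+2L)}\big)>0.
\end{align}
The set of optimal thresholds is $\{1\}$ if $C<C^\star$, is $[1,B+1]$ if
$C=C^\star$, and is $\{B+1\}$ if $C>C^\star$. Consequently, if $C_1>C_2>0$, and
$\tau_{C_1},\tau_{C_2}$ are any optimal thresholds for these two costs with the
other parameters fixed, then $\tau_{C_1}\ge\tau_{C_2}$.
\end{theorem}
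\begin{proof}
Since $J_V(0,1)>J_V(0,0)$ for positive $V$, Lemma~\ref{lem:strict} with $m=0$
shows that $\pi_0$ is never optimal. By~\eqref{cstar},
\begin{align}\label{key}
a/\ell+b\ell=e^{\gamma(C-C^\star)}\ell.
\end{align}

Let $C<C^\star$, and take $(\alpha,V)$ from the proof of Theorem~\ref{th1}.
Case~(i) would give $\alpha=r_B=\ell$ and hence $a/\ell+b\ell\ge\ell$,
contradicting~\eqref{key}. So case~(ii) holds. Then $\pi_1$ is optimal, and
idling fails to attain the minimum at every $n\in[1,B]$.
Lemma~\ref{lem:strict} with $m=\tau-1$ excludes each $\tau\ge2$.

Let $C\ge C^\star$, and take $\alpha=\ell$ and $V(n)=\ell^n$. By~\eqref{J}
and~\eqref{key},
\begin{align*}
J_V(n,0)&=\alpha V(n), && n\in[0,B],\\
J_V(n,1)&=e^{\gamma(C-C^\star)}\alpha V(n), && n\in[1,B].
\end{align*}
So $(\alpha,V)$ solves~\eqref{fp}, and $\pi_{B+1}$ is optimal by
Lemma~\ref{lem:ver}. If $C=C^\star$, both actions are minimizing on $[1,B]$,
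and every $\tau\ge1$ is optimal. If $C>C^\star$, Lemma~\ref{lem:strict} with
$m=B$ excludes each $\tau\le B$.

Finally, if $C_1>C_2$, then $C_2<C^\star$ or $C_1>C^\star$. Hence
$\tau_{C_2}=1$ or $\tau_{C_1}=B+1$, and both thresholds lie in $[1,B+1]$.
\end{proof}

\section{Computing the Optimal Policy}\label{sec:opt}
In~\cite[Theorem~3]{sgm}, the costs for which $\pi_\tau$ is optimal form an
interval whose endpoints $C_l,C_u$ are found by solving two equations. Reading
Theorem~\ref{th2} with $\tau$ fixed gives these intervals in closed form.

\begin{theorem}\label{th3}
Fix $B\ge1$, $p\in(0,1)$ and $R,L,\gamma>0$. For $C>0$ and $\tau\in[1,B+1]$,
the policy $\pi_\tau$ is optimal if and only if
\begin{align*}
\begin{cases}
C\le C^\star, & \text{when }\tau=1,\\
C=C^\star, & \text{when }2\le\tau\le B,\\
C\ge C^\star, & \text{when }\tau=B+1.
\end{cases}
\end{align*}
The policy $\pi_0$ is optimal for no $C>0$.
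\end{theorem}

\emph{The Optimal Cost.}
Every root $\alpha>0$ of $r_B=\ell$ yields a positive solution of~\eqref{fp},
so that $\gamma^{-1}\log\alpha$ is the optimal cost. The root is therefore
unique, and can be found by bisection on $(0,\ell]$. The successive ratios of
any positive solution of~\eqref{fp} satisfy $r_0=\alpha$ and~\eqref{min}, so
$V$ is also unique up to scaling.

\emph{The Cost Differential.}
For this $V$, let $\partial J(n)=J_V(n,0)-J_V(n,1)$. The proof of
Theorem~\ref{th2} shows that $\partial J(0)<0$, and that $\partial J(n)$ has
the sign of $C^\star-C$ for all $n\in[1,B]$. The endpoints in~\cite{sgm} are
defined through the conditions $\partial J(\tau-1)\le0\le\partial J(\tau)$.
These hold precisely on the sets in Theorem~\ref{th3}, once any inequality at a
state outside $[0,B]$ is omitted.

The induction in~\cite{sgm} aims at the further property that the differential
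is non-decreasing in $n$. This property does not hold for all parameters. For
$B\ge2$, the first RVI differential~\cite[Eq.~(14)]{sgm} satisfies
\begin{align*}
\partial J_1(B)-\partial J_1(B-1)=(1-b)(\ell-1),
\end{align*}
which is negative when $b>1$. Likewise, for $C>C^\star$ the function
$\partial J(n)=(1-e^{\gamma(C-C^\star)})\ell^{n+1}$ is strictly decreasing on
$[1,B]$. Our proofs use only the sign of the differential, and cover these
parameters too.

\emph{The Meaning of $C^\star$.}
Each slot contains either one delivery or one arrival. If $D$ packets are
delivered in $T$ slots, then $T-2D+Q(1)-Q(T+1)$ packets are lost. Up to a term
bounded by $LB$, the total cost is therefore
\begin{align*}
LT+C\sum_{t=1}^{T}U(t)-(R+2L)D.
\end{align*}
An attempt on a non-empty queue thus buys, at price $C$, a prize of $R+2L$ that
is won with probability $p$. The quantity $C^\star$ is the certainty equivalent
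of this prize, which involves neither the queue length nor $B$.

\section{Conclusion and Future Works}\label{sec:con}
For the discrete-time single client problem of~\cite{sgm}, the optimality of a
threshold policy follows from the recursion~\eqref{rec} and a standard
verification step. The optimal threshold is $1$ below the cost $C^\star$ and
$B+1$ above it. This all-or-nothing behavior relies on the recursion being the
same at every non-empty queue length. A holding cost would make it depend on
$n$, and several power levels would add entries to the maximum. It would be
interesting to use the ratio recursion to describe the optimal policies in
those models.

\end{document}
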